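# The power of running longer for expressing continuous functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal approximation theorems supply a new network for each new accuracy. Recurrent ReLU networks were recently shown to need no such replacement: one network, run for longer, converges to a continuous target. We settle the corresponding question for the most common smooth activation functions, and find that the answer depends on the activation. With softplus, GELU, SiLU or ELU, a single network converges uniformly to any continuous $f:[-1,1]^d\to[-1,1]$, the target being selected by the initial state. With tanh or the logistic sigmoid, no network converges to any non-constant polynomial, not even to $f(x)=x$. Sigmoid networks do become universal if their output is read on a fixed schedule, and every such schedule has density zero. Our running times are optimal up to a constant factor for analytic targets and up to a logarithmic factor for Hölder targets.

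## 1 Introduction

Many neural networks apply one block of weights repeatedly, in the hope that more iterations will give a better answer (Bai et al., 2019; Schwarzschild et al., 2021). This paper asks which functions such a network can approach as the number of iterations grows, and how quickly.

Classical approximation theory does not answer this question, because its networks change whenever the tolerance does. Hutter et al. (2025) and Abadie et al. (2026) reversed the quantifiers for ReLU networks, so that one network serves every tolerance. A ReLU unit can copy a number exactly and can switch off exactly. A smooth unit in general does neither, and with fixed weights its errors are repeated at every step. To our knowledge, it has remained open whether smooth networks can trade time for accuracy in the same way.

Our starting point is an idea of Rolnick & Tegmark (2018). If a network $N$ has a homogeneous polynomial $p$ of degree $d$ as its leading Taylor term, then $N(\delta x)/\delta^d\to p(x)$ as $\delta\to0$. A fixed number of neurons therefore attains every accuracy, although the weights diverge. We move $\delta$ from the weights into the state. Our network shrinks its own signals, multiplies them while they are small, and then spends $O(\log(1/\delta))$ steps amplifying the result.

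We prove three things.

- **One fixed network approximates every continuous function**, for any analytic non-polynomial activation, if it is read on a fixed schedule. For softplus, GELU, SiLU and ELU, **the whole output sequence converges** (see §3).
- **Tanh and logistic networks cannot converge to any non-constant polynomial**, even along a set of times of positive density. Their continuous limits are all piecewise analytic (see §4).
- **The time required matches the metric entropy** of the target class, up to a constant factor for analytic functions and a logarithmic factor for Hölder functions (see §5).

## 2 Related Work

The closest results are those of Hutter et al. (2025), who construct fixed recurrent ReLU networks converging to univariate polynomials, and Abadie et al. (2026), who reach continuous functions by way of Turing machines with neural units. Zhang et al. (2023) iterate a ReLU block of fixed size, but its weights depend on the accuracy. So do the weights of the fixed-size feedforward networks of Maiorov & Pinkus (1999) and Yarotsky (2021).

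Monomials have long been extracted from smooth activations by finite differences (see Pinkus, 1999). Our product gate is a variant of that of Lin et al. (2017). Kilian & Siegelmann (1996) use the nearly linear regime of a sigmoid to store counters. Blanc & Bournez (2023) compute real functions using tanh, with gains that grow with the precision.

We borrow several other devices. Siegelmann & Sontag (1994) store an infinite string in one real parameter. Daubechies et al. (2006) let later digits correct the errors of imprecise components. Branicky (1995) copies between two registers in alternating phases. Our impossibility result rests on the theorem of Ax (1971), applied through a dimension count of the kind used by Zilber (2005). One step in it is a function-field version of the linear independence of tanh units (Sussmann, 1992).

## 3 The power of small signals

A *shallow network* is a finite sum $\sum_i c_i\sigma(w_i\cdot u+b_i)$. A *recurrent network* with input $x\in[-1,1]^d$ is a system
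$$h_{t+1}=\sigma(Wh_t+Vx+b),\qquad y_t(x)=c\cdot h_t,$$
whose initial state $h_0\in\mathbb R^m$ does not depend on $x$. Arithmetic is exact.

We will describe recurrent networks by *registers*: real variables, each updated by a shallow network of all the registers and $x$. If the joint update is $q_{t+1}=C\sigma(W'q_t+Vx+b)$, we recover the form above with $W=W'C$ and $q_t=Ch_t$. Different registers use different neurons, so $C$ is onto and every $q_0$ is available.

**Definition 3.1.** An activation $\sigma$ is *admissible* if, on some open interval, it is real-analytic and not a polynomial. It is *lossless* if some shallow network equals the identity on $[-2,2]$.

Tanh, logistic, softplus, GELU, SiLU and ELU are admissible. Softplus, GELU and SiLU are lossless because $\sigma(u)-\sigma(-u)=u$. ELU is lossless because it has a linear piece. Throughout this section, $\sigma$ is admissible and $\eta>0$ is small.

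**Lemma 3.2 (product gate).** *For each $k\ge1$ there is a shallow network with $2^k$ neurons such that*
$$\Pi(u_1,\dots,u_k)=u_1\cdots u_k\,R(u)\quad\text{on }[-2,2]^k.$$
*Here $R(0)=1$, and $R$ is holomorphic and $\eta$-Lipschitz in the maximum norm on the complex polydisc $\|u\|_\infty\le2$.*

*Proof.* Choose $b$ in the interval of analyticity with $\sigma^{(k)}(b)\neq0$. For small $\zeta>0$,
$$\sum_{S\subseteq\{1,\dots,k\}}\frac{(-1)^{k-|S|}}{\zeta^k\sigma^{(k)}(b)}\,\sigma\Big(b+\zeta\sum_{i\in S}u_i\Big)=u_1\cdots u_k\int_{[0,1]^k}\frac{\sigma^{(k)}(b+\zeta\,s\cdot u)}{\sigma^{(k)}(b)}\,ds .$$
The integral is the required $R$ once $\zeta$ is small enough. ∎

We write $\Pi$ and $R$ for every number of arguments. The weights of these gates never change, but their relative error vanishes as their arguments shrink. Next we need a way of feeding instructions to the network.

**Lemma 3.3 (tape).** *There are a shallow network $E$ and finitely many disjoint closed intervals in $[-1,1]$, called digits, with the following properties.*

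1. *For every point of $[-1,1]$, some digit lies entirely within distance $\eta$ of it.*
2. *For every sequence of digits $I_0,I_1,\dots$ there is an orbit $\tau_{t+1}=E(\tau_t)$ with $\tau_t\in I_t$. We call it a tape.*
3. *If two tapes have the same digits before time $n$, then $|\tau_t-\tau'_t|\le\eta\,4^{t+1-n}$ for $t<n$.*

*Proof.* Choose intervals of length at most $\eta$ satisfying (1), and a $C^1$ function mapping each of them affinely and increasingly onto $[-2,2]$. Approximate this function in $C^1$ by a polynomial, and the polynomial by a constant plus a combination of gates $\Pi(\tau,\dots,\tau)$ of sufficient accuracy. We obtain $E$ with $E'\ge4$ on each digit $I$ and $E(I)\supseteq[-1,1]$. Nested intervals give (2). The inverse branches contract by a factor of 4, which gives (3). ∎

A tape value is never exact, and its error depends on future digits. Nevertheless, a tape can steer a signal through arbitrarily many orders of magnitude.

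**Lemma 3.4 (tracking).** *Fix $\Lambda\ge2$, and let $\eta$ be small in terms of $\Lambda$. Let $a^*_t>0$ satisfy $\Lambda^{-1}\le a^*_{t+1}/a^*_t\le\Lambda$. Suppose either that $\theta=0$, or that $\theta=1$ and all $a_t^*\le1$. Then there is a tape for which the solution of*
$$a_{t+1}=2\Lambda\,\tau_t\,a_t\,R(\tau_t,\theta a_t),\qquad a_0=a_0^*,$$
*satisfies $a_t=a^*_t(1+O(\eta))$ for all $t$. The implied constant depends only on $\Lambda$.*

*Proof.* Suppose that the digits before time $n$ have been chosen so that, for every continuation, $a_t/a_t^*\in[\frac12,2]$ for $t\le n$ and $\tau_t\ge1/(8\Lambda^2)$ for $t<n$.

For two continuations put $\Delta_t=|\log(a_t/a'_t)|$. Then $\Delta_0=0$ and $\Delta_{t+1}\le2\Delta_t+O(|\tau_t-\tau'_t|)$ for $t<n$. Lemma 3.3 gives
$$\Delta_n\le O(\eta)\sum_{t<n}2^{n-1-t}4^{t+1-n}=O(\eta).$$
Fix one continuation, with value $a_n'$. Choose the next digit within $\eta$ of $a^*_{n+1}/(2\Lambda a'_n)$, a number in $[1/(4\Lambda^2),1]$. For every further continuation, $a_{n+1}=a^*_{n+1}(1+O(\eta))$, with a constant independent of $n$. This closes the induction. ∎

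For $\theta=1$ the recursion is the register update $a_{t+1}=2\Lambda\Pi(\tau_t,a_t)$.

In the Appendix we assemble these parts into a network that evaluates one polynomial after another. It distorts its input by a map $\gamma$, applied coordinatewise, and its output by maps $\Phi_j$. Both distortions are known before the polynomials are chosen.

**Proposition 3.5.** *For each $d$ there are a recurrent network, an integer $j_0$, and an analytic map $\gamma:[-1,1]\to(-1,1)$ with $\gamma'>0$, having the following property. Fix integers $p_j$ with $j\le p_j\le2^j$, for $j\ge j_0$. Then there are*

- *times $t_j$ with $t_{j+1}-t_j=\Theta(2^{jd}p_{j+1})$, and*
- *functions $\Phi_j$, holomorphic on $|v|\le\frac12$ and real for real $v$, with $|\Phi_j(v)-v|\le\frac1{100}$,*

*for which the following holds. Let $P_j$ be any real polynomials of degree less than $2^j$ in each variable, with $|P_j|\le2^{p_j}$ and $|P_j\circ\gamma|\le\frac13$ on $[-1,1]^d$. Then some initial state, from a fixed bounded set, gives*
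$$y_{t_j}(x)=8\,\Phi_j\big(P_j(\gamma(x))\big)+O(2^{-p_j})$$
*uniformly in $x$ and $j$.*

*If $\sigma$ is lossless, the network can be chosen so that, in addition, for $t_j\le t\le t_{j+1}$ the output $y_t(x)$ lies within $O(2^{-p_j}+2^{-p_{j+1}})$ of the interval between $y_{t_j}(x)$ and $y_{t_{j+1}}(x)$.*

**Theorem 3.6.** *Let $\sigma$ be admissible and $d\ge1$.*

*(i) There are a recurrent network and times $t_j$, with $t_{j+1}=O(t_j)$, such that for every continuous $f:[-1,1]^d\to[-1,1]$ some initial state gives $y_{t_j}\to f$ uniformly.*

*(ii) If $\sigma$ is lossless, the network can be chosen so that $y_t\to f$ uniformly as $t\to\infty$. This remains true if $x$ is supplied only at the first step.*

*Proof.* Take $p_j=j$. By Rouché's theorem, $\Phi_j$ has a holomorphic inverse on $|y|\le\frac14$. This inverse is real for real $y$ and within $\frac1{100}$ of the identity. Cauchy's estimates bound each derivative of $\Phi_j^{-1}$ on $[-\frac18,\frac18]$, and of $\Phi_j$ on $[-\frac13,\frac13]$, uniformly in $j$.

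Define $g_j$ on the cube $X=\gamma([-1,1])^d$ by
$$g_j(\gamma(x))=\Phi_j^{-1}\big(f(x)/8\big).$$
For any polynomials allowed in Proposition 3.5, we then have
$$\|y_{t_j}-f\|_\infty=O\Big(\sup_X|P_j-g_j|+2^{-p_j}\Big).\tag{1}$$
Extend $g_j$ to $[-1,1]^d$ by nearest-point projection onto $X$. The extensions are bounded by $\frac16$ and share a modulus of continuity. Let $P_j$ be their best uniform approximations of the allowed degree. Then $|P_j|\le\frac13$, and the right side of (1) tends to zero by Jackson's theorem. This proves (i).

The last sentence of Proposition 3.5 gives the convergence in (ii). A lossless network can also store $x$ exactly in $d$ extra registers. ∎

## 4 The forgetfulness of sigmoid networks

One might expect the schedule in Theorem 3.6(i) to be an artifact of our construction. For tanh and the logistic sigmoid it is unavoidable. The next theorem allows any size, any real weights and any initial state, all depending on $f$. It does not assume that the hidden state converges.

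**Theorem 4.1.** *Let $\sigma$ be tanh or the logistic sigmoid, and let $\mathcal T\subseteq\mathbb N$ have positive upper density. Suppose that a recurrent network satisfies $y_t(x)\to f(x)$ as $t\to\infty$ in $\mathcal T$, for every $x\in[-1,1]^d$. Then:*

*(i) $f$ does not agree with a non-constant polynomial on any ball.*

*(ii) If $f$ is continuous, it is analytic on a dense open set with finitely many components.*

*(iii) If $x$ is supplied only at the first step, $f$ takes finitely many values.*

A block of $\ell$ sigmoid layers, applied repeatedly, is a recurrent network read at every $\ell$th step. Adding depth therefore does not help.

The theorem follows from the fact that a tanh network cannot keep returning a continuously varying quantity, even if different neurons carry it at different times. We prove this in the Appendix.

**Proposition 4.2.** *Let $x(s)$ and $h_0(s)$ be real-analytic on an interval, and let $h_{t+1}=\tanh(Wh_t+Vx+b)$. Suppose that one function $y(s)$ equals $c\cdot h_t(s)$ for infinitely many $t$, and that each coordinate of $x$ is algebraic over the field $\mathbb R(y)$. Then $y$ is constant.*

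We also use two standard facts.

- The ring of functions analytic near a compact cube is Noetherian (Frisch, 1967).
- A compact subanalytic set has a decomposition into finitely many analytic cells, compatible with coordinate projection (see van den Dries & Miller, 1996). In particular, a linear function taking infinitely many values on such a set is non-constant along some analytic arc in it.

*Proof of Theorem 4.1.* The logistic sigmoid is $(1+\tanh(u/2))/2$. After an affine change of state, which shifts $f$ by a constant, we may assume that $\sigma=\tanh$. Write $F_x(h)=\tanh(Wh+Vx+b)$.

Let $\alpha>0$ be less than the upper density of $\mathcal T$. For each $n$ there are arbitrarily large $u$ such that $|\mathcal T\cap[u,u+\ell)|\ge\alpha\ell$ for all $\ell\le n$. Otherwise, all large integers could be cut into blocks of length at most $n$ and density below $\alpha$. Choose such $u_n\to\infty$. Along a subsequence, the indicators of $\mathcal T-u_n$ converge pointwise on $\mathbb N$ to the indicator of a set $\mathcal P$. This set is infinite and contains $0$. Define
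$$Z=\{(x,h)\in[-1,1]^{d+m}:\ c\cdot F_x^{\,t}(h)=c\cdot h\ \text{ for all }t\in\mathcal P\}.$$
By the Noetherian property, finitely many of these equations suffice, so $Z$ is compact and semianalytic. For each $x$, any limit point $h$ of $h_{u_n}(x)$ along our subsequence satisfies $(x,h)\in Z$ and $c\cdot h=f(x)$.

(i) Suppose that $f$ is a non-constant polynomial on a closed segment. Consider the points of $Z$ with $x$ on that segment and $c\cdot h=f(x)$. They form a compact semianalytic set on which $c\cdot h$ takes infinitely many values. Take an analytic arc in this set along which $y=c\cdot h$ is non-constant. The equation $y=f(x)$ makes the coordinates of $x$ algebraic over $\mathbb R(y)$, contradicting Proposition 4.2.

(ii) Applying Proposition 4.2 with $x$ constant shows that $c\cdot h$ takes finitely many values on each fiber of $Z$. The graph of $f$ therefore lies in the compact subanalytic set $\{(x,c\cdot h):(x,h)\in Z\}$, whose fibers are finite. Over each open cell of a cell decomposition, this set consists of finitely many disjoint analytic graphs. A continuous $f$ must follow one of them throughout the cell.

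(iii) After the first step we have $V=0$, so the finite fiber in (ii) does not depend on $x$. ∎

Very little is needed to escape this obstruction. Our proof of the last assertion of Proposition 3.5 uses the exact identity only in the self-connections of two registers. A tanh network with two such skip connections thus converges to every continuous $f:[-1,1]^d\to[-1,1]$ from a suitable initial state.

## 5 How accuracy improves with time

The networks of Theorem 3.6 exploit smoothness of the target with no change to their weights. Let $\mathcal H^\beta$ be the unit ball of the Hölder space of order $\beta>0$ on $[-1,1]^d$. Let $\mathcal A$ be the class of real functions on the cube that extend holomorphically, with modulus at most 1, to a given bounded complex neighborhood.

**Theorem 5.1.** *With a suitable initial state, the networks of Theorem 3.6 achieve*
$$\|y_t-f\|_\infty\le C\Big(\frac{\log t}{t}\Big)^{\beta/d}\quad(f\in\mathcal H^\beta),\qquad\quad \|y_t-f\|_\infty\le C\exp\big(-t^{1/(d+1)}/C\big)\quad(f\in\mathcal A).$$
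*For lossless $\sigma$, these bounds hold at all times $t\ge2$. For any admissible $\sigma$, they hold on a schedule with $t_{j+1}=O(t_j)$. The schedule and the constant $C$ depend on the class but not on $f$.*

*Proof.* We use (1). In the finitely many stages where the polynomials below violate the bounds required by Proposition 3.5, we take $P_j=0$.

For $\mathcal H^\beta$, take $p_j=\min(2^j,\lceil(1+\beta)j\rceil)$. The functions $g_j$ have uniformly bounded Hölder norms, and so do suitable extensions to $[-1,1]^d$. Jackson's theorem gives uniformly bounded $P_j$ with error $O(2^{-j\beta})$. Since $t_{j+1}=O(j2^{jd})$, the first bound follows.

For $\mathcal A$, take $p_j=2^j$. The $g_j$ are holomorphic and uniformly bounded on one neighborhood of $X$. Bernstein's theorem gives polynomials of degree $n$ with error $O(e^{-n/C})$ on $X$. By Chebyshev's growth bound, these are at most $C^n$ on $[-1,1]^d$. Take $n$ to be a small constant times $2^j$. Since $t_{j+1}=O(2^{j(d+1)})$, the second bound follows. ∎

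A standard counting argument shows that little more is possible, even if the weights depend on the target.

**Proposition 5.2.** *Let $\sigma$ be Lipschitz. Consider networks with at most $m$ neurons whose weights and initial states are bounded by $m$. Suppose that each $f$ in a class is within $\epsilon$ of the output of some such network at some time up to $t$. Then, as $\epsilon\to0$ with $m$ fixed, $t=\Omega(\epsilon^{-d/\beta})$ for $\mathcal H^\beta$ and $t=\Omega(\log^{d+1}(1/\epsilon))$ for $\mathcal A$.*

*Proof.* By induction, $\|h_t\|$ and the Lipschitz constant of $y_t$ in the parameters are at most $C^{t+1}$. The outputs up to time $t$ therefore have an $\epsilon$-net of size $\exp(O(t+\log(1/\epsilon)))$. This is a $2\epsilon$-net for the class. The two classes have metric entropy of order $\epsilon^{-d/\beta}$ and $\log^{d+1}(1/\epsilon)$ respectively (Kolmogorov & Tikhomirov, 1959). ∎

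## 6 Conclusion

The rescaling that lets a feedforward network of fixed size reach every accuracy can be carried out by a recurrent network on its own state. Its weights can then be fixed as well, and accuracy costs only time. Whether the network can also keep its answer depends on the activation: softplus, GELU, SiLU and ELU networks can, while tanh and logistic networks in general cannot. Classical universality does not distinguish these activations.

Our results concern expressivity in exact arithmetic. The initial state holds infinitely many digits, as it must if it is to specify an arbitrary continuous function, and we make no claim that it can be learned. We have not removed the logarithm for Hölder targets. Nor have we decided convergence of the whole output sequence for other activations, such as arctan.

## Appendix

### A.1 Proof of Proposition 3.5

Choose $\Lambda\ge2^{d+1}$ so that
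$$\sum_{n\in\mathbb Z^d\setminus\{0\}}(2/\Lambda)^{\|n\|_1}\le\tfrac14.\tag{2}$$
Then take $\eta$ sufficiently small, and finally $j_0$ sufficiently large. Implied constants depend only on $d$.

**The network.** There are control tapes $\tau^0,\dots,\tau^d$ and a data tape $\tau$. The other registers, for $1\le i\le d$, are
$$\begin{aligned}
e^i_{t+1}&=2\Lambda\,\Pi(\tau^i_t,e^i_t),\\
z^i_{t+1}&=\tfrac12\Pi(x_i,z^i_t)-\tfrac14\Pi(w^i_t)+\Pi(e^i_t),\qquad w^i_{t+1}=\Pi(z^i_t),\\
Y_{t+1}&=2\Lambda\,\Pi(\tau^0_t,Y_t)+\Pi(\tau_t,z^1_t,\dots,z^d_t).
\end{aligned}$$
The registers $z^i,w^i,Y$ start at zero, and the output is $8Y_t$. A small pulse in $e^i$ will make $z^i$ run through the Chebyshev polynomials, and $Y$ will collect their products.

We specify below positive targets $e^{i*}_t\le1$ and $A^*_t$, with consecutive ratios in $[1/\Lambda,\Lambda]$. Lemma 3.4 then provides control tapes with
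$$e^i_t=e^{i*}_t(1+O(\eta)),\qquad A_t=A^*_t(1+O(\eta)),$$
where $A_{t+1}/A_t=2\Lambda\tau^0_tR(\tau^0_t,0)$. These tapes depend on the $p_j$ but not on the $P_j$. Only the ratios of $A$ affect the network, so within a stage we may rescale $A$ and $A^*$ by a common constant.

Put $\kappa(\tau)=\tau R(\tau,0,\dots,0)$. On $[-1,1]$ this function is 2-Lipschitz and within $\eta$ of the identity. The variable $v_t=Y_t/A_t$ obeys
$$v_{t+1}=\varphi_t(v_t)+\frac{\kappa(\tau_t)\,z^1_t\cdots z^d_t}{A_{t+1}}\Big(1+O\big(\max_i|z^i_t|\big)\Big),\qquad \varphi_t(v)=v\,\frac{R(\tau^0_t,A_tv)}{R(\tau^0_t,0)}.\tag{3}$$

Put $\gamma(x)=\frac12xR(x,0)$, so that $|\gamma|\le0.6$ and $\gamma'\ge\frac14$. The pair $q=(z^i,w^i)$ obeys
$$q_{t+1}=Jq_t+(e^i_t,0)+O\big(|q_t|^2+(e^i_t)^2\big),\qquad J=\begin{pmatrix}\gamma(x_i)&-1/4\\1&0\end{pmatrix}.\tag{4}$$
Let $U_k$ be the Chebyshev polynomials of the second kind. They satisfy $|U_k|\le2$ on $[-0.6,0.6]$. The top left entry of $J^k$ is $2^{-k}U_k(\gamma(x_i))$, and $\|J^k\|=O(2^{-k})$. The norm $\|q\|_*=\sup_{k\ge0}(3/2)^k|J^kq|$ is therefore equivalent to the Euclidean norm, uniformly in $x_i$. For small $q_t$, (4) gives
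$$\|q_{t+1}\|_*\le\tfrac34\|q_t\|_*+O(e^i_t).\tag{5}$$

**Stages.** Stage $j$ consists of a pause, a work phase and a readout. Write $P=P_j$ and
$$N=2^j,\quad p=p_j,\quad \mu=p/N,\quad K=(2d+2)N,\quad L=(2d+1)K,\quad \delta=2^{-4L}.$$
Note that $\mu\le1$ and $N\le2^p$. Let $Q=\{0,\dots,K-1\}^d$. For $k\in\mathbb Z^d$, put $[k]=\sum_ik_i$ and $\omega_k=2^{-\mu[k]}$.

For $k\in\mathbb N^d$, let $U_k$ denote the tensor product polynomial, and expand $P=\sum_k\hat P_kU_k$. The $U_k$ are orthonormal for a probability measure on $[-1,1]^d$, so $|\hat P_k|\le2^p$. Moreover, $\hat P_k=0$ unless every $k_i<N$. Hence
$$|\hat P_k|\le\alpha_0\,\omega_k,\qquad\text{where }\ \alpha_\ell=2^{(d+1)p-\ell}.$$

**The pause.** Set $A^*_{t+1}/A^*_t=\frac12$. Lower each $e^{i*}$ to its resting level $\delta\Lambda^{-L}$ and hold it there. In the first stage it starts at that level.

By (5), after $O(L)$ steps we have $z^i,w^i=O(\delta)$. This persists throughout the stage, because $e^{i*}$ will not exceed $\delta$. During the pause, $|Y_{t+1}|\le\frac34|Y_t|+2\prod_i|z^i_t|$, so $O(L)$ further steps give $Y=O(\delta^d)$. We let the pause last a fixed multiple of $L$ steps that suffices for both.

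**The work phase: controls.** This phase consists of passes $\ell=0,\dots,(2d+2)p-1$. Each pass has one *row* for every $k^0\in Q$ with $\min_ik^0_i=0$. A row lasts $6L$ steps, which we number locally by $-3L\le t<3L$. The phase therefore has length $T=\Theta(N^dp)$.

In a row, put $k(t)=k^0+(t,\dots,t)$. Since $t=\min_ik_i(t)$, different times in a pass have different vectors $k(t)$. Call $t$ *active* if $k(t)\in Q$. Active times lie in $[0,K)$, and each element of $Q$ occurs exactly once per pass.

With $D_t=\alpha_\ell2^{(1-\mu)[k(t)]}$, set
$$e^{i*}_t=\delta\,\Lambda^{-\min(|k_i(t)+1|,\,L)},\qquad B^*_t=\max\Big(2^{-L},\ \max_{s\text{ active in the row}}D_s\Lambda^{-|t-s|}\Big),\qquad A^*_{t+1}=\frac{\delta^d}{B^*_t}.$$
We normalize $A^*=\delta^d2^L$ at the start of the phase. Call $t$ *live* if $B^*_t>2^{-L}$.

At active times, $2^{-L/2}\le D_t\le2^{L/2}$. Also $1\le D_{t+1}/D_t\le2^d\le\Lambda$. It follows that:

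- $B^*_t\le2^{L/2}$ always, and live times lie in $(-L,2L)$;
- $B^*_t\le D_t$ at live times;
- active times are live, and $B_t^*=D_t$ there.

All targets are at their resting levels at both ends of a row, so the ratio condition also holds between rows.

**The work phase: what $Y$ collects.** Within a row, let $\epsilon^i_t=e^i_t/\delta$ if $|k_i(t)+1|<L$, and let $\epsilon^i_t=0$ for all other integers $t$. Summing (4) from the start of the row gives, at live times,
$$z^i_t/\delta=\sum_{k\ge0}2^{-k}\,U_k(\gamma(x_i))\,\epsilon^i_{t-1-k}+O(2^{-L}).$$
The error term covers the state at the start of the row, the resting level of $e^i$, and the quadratic terms.

For live $t$ and $k\in\mathbb N^d$, define
$$M_t(k)=\frac{\delta^d}{A_{t+1}}\prod_i2^{-k_i}\epsilon^i_{t-1-k_i}.$$
These numbers depend neither on $x$ nor on the data tape. We have $\epsilon^i_{t-1-k_i}\le(1+O(\eta))\Lambda^{-|k_i-k_i(t)|}$, so
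$$0\le M_t(k)\le(1+O(\eta))\,\alpha_\ell\,\omega_k\,(2/\Lambda)^{\|k-k(t)\|_1}.\tag{6}$$
If $t$ is active and $k=k(t)$, then
$$M_t(k)=(1+O(\eta))\,\alpha_\ell\,\omega_k.\tag{7}$$

At live times, the second term of (3) equals $\kappa(\tau_t)\sum_kM_t(k)U_k(\gamma(x))+O(2^{-L/2})$. At other times it is $O(2^{-L})$. At all times it is $O(2^{L/2})$.

At the start of the phase, $v=O(2^{-L})$. As long as $|v_t|\le2^L$, we have
$$|\varphi_t(v_t)-v_t|=O(A_tv_t^2)=O(\delta2^{3L})=O(2^{-L}).$$
Since $T2^{L/2}=o(2^L)$, the bound $|v_t|\le2^L$ holds throughout the phase by induction. In particular $Y_t=O(2^{-2L})$. At the end $t_*$ of the phase,
$$v_{t_*}=\sum_{k\in\mathbb N^d}\Big(\sum_{t\text{ live}}\kappa(\tau_t)M_t(k)\Big)U_k(\gamma(x))+O(T2^{-L/2}),\tag{8}$$
where the inner sum runs over all rows and passes. The error term is $O(2^{-N})$.

**The work phase: choosing the data.** For $k\in Q$, let $r^\ell_k$ be $\hat P_k$ minus the part of the inner sum in (8) that comes from passes before $\ell$. We choose the digits pass by pass so that
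$$|r^\ell_k|\le\alpha_\ell\,\omega_k\quad\text{for all }k\in Q\text{ and every continuation of the data tape.}$$
This holds for $\ell=0$. Suppose that it holds for $\ell$.

By (2) and (6), the numbers $M_t(k)$ in pass $\ell'$ sum to $O(\alpha_{\ell'}\omega_k)$. By Lemma 3.3, changing the digits from pass $\ell$ onward therefore changes $r^\ell_k$ by at most
$$\sum_{\ell'<\ell}O(\eta)\,4^{\ell'+1-\ell}\,\alpha_{\ell'}\omega_k=O(\eta)\,\alpha_\ell\,\omega_k .$$

Compute $r^\ell$ for one continuation. At each active time of pass $\ell$, choose a digit within $\eta$ of $r^\ell_{k(t)}/(\alpha_\ell\omega_{k(t)})$. At all other times, including those outside the work phase, choose a digit within $\eta$ of zero.

Fix $k\in Q$. By (7), the time with $k(t)=k$ contributes $r^\ell_k+O(\eta)\alpha_\ell\omega_k$. By (2) and (6), the other times of the pass contribute at most $(\frac14+O(\eta))\alpha_\ell\omega_k$ in total. Thus $|r^{\ell+1}_k|\le\frac12\alpha_\ell\omega_k$, which closes the induction.

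After the last pass, the residuals contribute $O(K^d2^{-(d+1)p})=O(2^{-p})$ to (8). The indices outside $Q$ contribute
$$O(\alpha_0)\sum_{k\in\mathbb N^d\setminus Q}\omega_k=O\big(2^{(d+1)p}\,2^{-\mu K}\mu^{-d}\big)=O(2^{-p}),$$
because $\mu K=(2d+2)p$ and $\mu^{-1}\le2^p$. We conclude that
$$v_{t_*}=P(\gamma(x))+O(2^{-p}).\tag{9}$$
In particular $|v_{t_*}|\le0.4$.

**The readout.** At time $t_*$ we have $A^*=2^{-n}$, where $n=(4d-1)L$. Keep each $e^{i*}$ at rest. Double $A^*$ for $n$ steps and then halve it for $n$ steps. Over these times, $\sum_tA_t=3+O(\eta)$.

On the complex unit disc, $\varphi_t(v)-v$ is holomorphic, vanishes at $0$, and is $O(\eta A_t)$-Lipschitz. So the compositions $\psi_t=\varphi_{t-1}\circ\dots\circ\varphi_{t_*}$ are holomorphic on $|v|\le\frac12$, within $O(\eta)$ of the identity, and $(1+O(\eta))$-Lipschitz.

The second terms of (3) sum to $O(\delta^d2^n)=O(2^{-L})$ over the readout. Hence
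$$Y_t=A_t\big(\psi_t(v_{t_*})+O(2^{-L})\big).\tag{10}$$
Take $t_j=t_*+n$ and $\Phi_j=A_{t_j}\psi_{t_j}$. This function depends only on the control tapes and is within $O(\eta)$ of the identity. Equations (9) and (10) prove the first assertion of the proposition.

**Holding the output.** Now let $\sigma$ be lossless. Add two registers $\rho,\rho'$ that track targets as in Lemma 3.4, each with its own control tape. Add also two registers starting at zero:
$$u_{t+1}=u_t+\tfrac13\Pi(Y_t)-\Pi(\rho_t,u_t),\qquad o_{t+1}=o_t+\Pi(\rho'_t,\,u_t-o_t).$$
The output is now $8o_t$. Only the leading terms $u_t$ and $o_t$ require the exact identity.

At the start of the pause, lower the targets of $\rho$ and $\rho'$ from the previous resting level $2^{-L/2}$ to $2^{-L}$. To *open* either register means to double its target up to $\frac12$, hold it for $2L$ steps, and halve it back to rest. Append an opening of $\rho$ to the pause, and an opening of $\rho'$ to the readout. During both, keep $e^{i*}$ at rest and halve $A^*$ at each step, so that $Y=O(2^{-2L})$.

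Redefine $t_j$ to be the end of the stage, and redefine
$$\Phi_j(v)=\tfrac13\sum_{t=t_*}^{t_*+2n}\Pi\big(A_t\psi_t(v)\big).$$
This function is again holomorphic and within $O(\eta)$ of the identity.

The term $-\Pi(\rho,u)$ moves $u$ toward zero by a fraction equal to $1+O(\eta)$ times the target of $\rho$. Opening $\rho$ therefore resets $u$ to $O(2^{-L})$. For the rest of the stage, $u$ changes by $O(2^{-L})$ per step, apart from what it collects during the readout. By (10),
$$u_t=\Phi_j(v_{t_*})+O(T2^{-L})$$
throughout the opening of $\rho'$.

Each step replaces $o$ by a convex combination of $o$ and $u$, so both registers stay in $[-1,1]$. Before $\rho'$ opens, $o$ moves by a total of $O(T2^{-L/2})=O(2^{-N})$ during the stage. While $\rho'$ is open, $o$ stays within $O(2^{-N})$ of the interval between its old value and $\Phi_j(v_{t_*})$. It ends within $O(2^{-N})$ of the latter. Together with (9), this proves both assertions for the enlarged network. ∎

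### A.2 Proof of Proposition 4.2

We work in the field of real meromorphic functions of $s$. We use the following case of the theorem of Ax (1971).

> If $n\ge1$ and $v_1,\dots,v_n$ are analytic functions that are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(v_1,\dots,v_n,e^{v_1},\dots,e^{v_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.

Below, a *space* is a $\mathbb Q$-vector space of analytic functions that contains $\mathbb R$. Its dimension is taken modulo $\mathbb R$. For a space $\mathcal V$, write $e^{\mathcal V}=\{e^v:v\in\mathcal V\}$. If $v_1,\dots,v_n$ is a basis, every element of $e^{\mathcal V}$ is algebraic over $\mathbb R(e^{v_1},\dots,e^{v_n})$.

For $t\ge1$, let $g_t=Wh_{t-1}+Vx+b$, so that $h_t=\tanh g_t$. Let $\mathcal V_T$ be the space spanned by the coordinates of $g_1,\dots,g_T$, and let $\mathcal K_T=\mathbb R(x,\mathcal V_T,e^{\mathcal V_T})$.

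**Step 1: new exponentials are eventually independent.** The coordinates of $g_{T+1}$ already lie in $\mathcal K_T$. Passing from $T$ to $T+1$ therefore raises the transcendence degree by at most the increase in dimension. So the integers
$$\operatorname{trdeg}_{\mathbb R}\mathcal K_T-\dim\mathcal V_T$$
are non-increasing. By Ax's theorem they are non-negative, so they are constant from some $T_0$ onward.

Put $\mathcal B=\mathcal V_{T_0}$ and $\mathcal K=\mathcal K_{T_0}$, with $T_0$ large enough that $y\in\mathcal K$. Let $T\ge T_0$, and let $v_1,\dots,v_n$ be any basis of $\mathcal V_T$ modulo $\mathcal B$. Then $\mathcal K_T$ has transcendence degree $n$ over $\mathcal K$. It is generated over $\mathcal K$ by $e^{\mathcal V_T}$, so it is algebraic over $\mathcal K(e^{2v_1},\dots,e^{2v_n})$. Hence the functions $X_j=e^{2v_j}$ are algebraically independent over $\mathcal K$.

**Step 2: new neurons cancel.** We claim that if $\sum_ia_i\tanh g_{t,i}\in\mathcal K$ with real $a_i$, then the terms with $g_{t,i}\notin\mathcal B$ sum to zero.

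The other terms lie in $\mathcal K$, so we may discard them. Merge terms whose arguments agree up to sign, and delete those with coefficient zero. Suppose that some terms remain.

Rescale the basis in Step 1 so that each remaining argument has the form $b_i+n_i\cdot v$, with $b_i\in\mathcal B$ and $n_i\in\mathbb Z^n\setminus\{0\}$. Then
$$\tanh(b_i+n_i\cdot v)=1-\frac{2}{1+\lambda_iX^{n_i}},\qquad\lambda_i=e^{2b_i}\in\mathcal K.$$
By independence, our relation is an identity of rational functions in $X_1,\dots,X_n$.

Substitute $X_j=\xi^{w_j}$, for an integer vector $w$ whose inner products with the distinct vectors among $0,\pm n_i$ are distinct. Since tanh is odd, we may assume that $k_i=n_i\cdot w>0$. The pairs $(\lambda_i,k_i)$ are then distinct, and $\sum_ia_i/(1+\lambda_i\xi^{k_i})$ does not depend on $\xi$.

Let $k=\min_ik_i$ and $D=\prod_ik_i$. For $r\ge0$, consider the coefficient of $\xi^{k(1+rD)}$ in the power series of this sum. Each $k_i$ is coprime to $1+rD$, so only the terms with $k_i=k$ contribute. Therefore
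$$\sum_{i:\,k_i=k}a_i\lambda_i\,(\lambda_i^D)^r=0\qquad\text{for all }r\ge0 .$$
These $\lambda_i$ are distinct positive functions, so the $\lambda_i^D$ are distinct elements of $\mathcal K$. The Vandermonde determinant forces $a_i=0$, a contradiction. This proves the claim.

**Step 3: old neurons are eventually constant.** Let $\mathcal B_t$ be the space spanned by those $g_{t',i}$ with $t'\ge t$ that lie in $\mathcal B$. These spaces decrease and have finite dimension. So $\mathcal B_t=\mathcal B_{t+1}$ for some $t$. Call this space $\mathcal C$.

Consider a generator $g_{t'+1,i}$ of $\mathcal B_{t+1}$, so that $t'\ge t$. We have
$$\sum_jW_{ij}\tanh g_{t',j}=g_{t'+1,i}-(Vx+b)_i\in\mathcal K.$$
By Step 2, the sum is unchanged if we keep only the arguments lying in $\mathcal B$, and these lie in $\mathcal C$. Hence $\mathcal C\subseteq\mathbb R(x,e^{\mathcal C})$.

Similarly, $y=c\cdot h_{t'}$ for some $t'\ge t$, and $y\in\mathcal K$. Step 2 gives $y\in\mathbb R(e^{\mathcal C})$.

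By hypothesis, the coordinates of $x$ are then algebraic over $\mathbb R(e^{\mathcal C})$. Thus so is every element of $\mathcal C$, and
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\mathcal C,e^{\mathcal C})\le\dim\mathcal C .$$
By Ax's theorem, this is possible only if $\dim\mathcal C=0$. Then $\mathbb R(e^{\mathcal C})=\mathbb R$, and $y$ is constant. ∎
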